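\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MD}{\textbf{MinDattNN}}

\title{Approximate discrimination of periodic attractors with noisy nodes:\\ the role of the periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attractors of a Boolean network can often be told apart by watching only a few nodes. We study how well a smallest such set can be approximated when $m$ attractors of period at most $P$ are listed explicitly and each may have $K$ noisy nodes. With $M=\binom m2$, Cheng, Ching, Guo and Akutsu gave the ratio $\ln(M(2K+1))+1$ under a condition involving an optimal solution. We give a deterministic polynomial-time algorithm that needs no such condition. For every $K$, its ratio is $(1+o(1))\ln M$ if $P$ is polynomial in $m$. For long periods, namely $\ln M\le(\ln P)^\alpha$ with fixed $0<\alpha<1$, its ratio is
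\[
\left(\frac{(\ln 2)^2}{1-\alpha}+o(1)\right)\frac{\ln P}{(\ln\ln P)^2}.
\]
Unless NP has quasi-polynomial-time algorithms, the latter ratio is optimal, including its constant, when $K$ is part of the input. Under the same assumption, no ratio polylogarithmic in $M$ is possible for arbitrary periods, even for $K=0$.
\end{abstract}

\section{Introduction}

In a large gene network only a few genes can usually be monitored, and these \emph{sensor nodes} must be chosen with care. In the Boolean network (BN) model every trajectory ends in a fixed point or a cycle, called a \emph{singleton} or \emph{periodic attractor}. Attractors serve as models of cell types, so a small set of nodes that tells them apart plays the role of a set of marker genes. The problem of finding a smallest such set goes back to \cite{Qiu,Cheng17}.

Cheng, Ching, Guo and Akutsu \cite{Cheng21} introduced a robust version, \MD, in which each of $m$ attractors may have $K$ noisy nodes. Their main approximation result \cite[Theorem 2]{Cheng21} states that a greedy algorithm has ratio $\ln(M(2K+1))+1$, where $M=\binom m2$. It assumes that, at every iteration and for every pair of attractors, the distance on the chosen nodes and the distance on the unchosen part of an optimal solution sum to at least $2K+1$. They note that this is hard to check in advance. Without the assumption, the best guarantee known to us comes from treating every time shift of every pair as an element of a set multicover instance. The greedy algorithm \cite{RV} then has ratio $\ln(MP)+1$, where $P$ is the largest period.

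More is known for singleton attractors, where the problem is test set with redundancy $r=2K+1$. For $K=0$ the ratio $1+\ln m$ is achievable, and $(1-\varepsilon)\ln m$ is not unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$ \cite{BDK}. Cui \cite{Cui} obtained $(2-\frac1{2r})\ln m+\frac32\ln r+O(\ln\ln m)$. We do not improve these bounds for singleton attractors. Our subject is the periodic case, in which the unknown phase makes the distance non-additive.

In this paper, we first give an algorithm whose guarantee holds on every feasible instance and does not depend on $K$ (Theorem~\ref{thm:main}). The relevant parameter turns out to be the largest number $\omega$ of distinct primes that divide the periods of two different attractors. For $P=m^{O(1)}$ the ratio is $(1+o(1))\ln M$. Thus in this range both the assumption and the term $\ln(2K+1)$ of \cite{Cheng21} are removed, at the price of a lower-order term. A factor of $2+o(1)$ remains between this ratio and the lower bound of \cite{BDK}.

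Next, we show that the algorithm is asymptotically optimal for long periods (Theorem~\ref{thm:hard}). All our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, where $\mathrm{QP}=\mathrm{DTIME}(2^{(\log N)^{O(1)}})$. For fixed $0<\alpha<1$ and $K$ part of the input, the best polynomial-time ratio is
\[
\frac{(\ln2)^2+o(1)}{1-\alpha}\,\frac{\ln P}{(\ln\ln P)^2}\ \text{ if }\ln M\le(\ln P)^\alpha,
\qquad
\frac{\pi^2/6+o(1)}{1-\alpha}\,\frac{\omega}{\ln\omega}\ \text{ if }\ln M\le\omega^\alpha .
\]
The first of these is smaller than the multicover bound by a factor of order $(\ln\ln P)^2$. Finally, we treat a fixed number of noisy nodes. There the best ratio for $\ln M\le\omega^\alpha$ drops to $\Theta(\omega^{(1+\alpha)/2})$ (Theorems~\ref{thm:fixed} and~\ref{thm:fixedhard}). In particular, no polynomial-time algorithm attains the ratio of \cite{Cheng21} on all instances, even without noise. As in \cite{Cheng21}, the attractors are given by their lists of states. Our algorithm uses the ellipsoid method, and we make no claim about its speed in practice.

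Several tools come from earlier work. Selecting the large variables of a linear program and cutting on the residual problem follows \cite{Carr}, and the derandomization uses pessimistic estimators \cite{Raghavan}. Lemma~\ref{lem:net} is a sampling argument in the style of Clarkson and Shor \cite{CS}. The reductions follow the set cover reductions of \cite{LY,Feige}, with different gadgets. The case $K=0$ is an instance of set cover with pairs \cite{HS}, and square-root ratios for related covering problems appear in \cite{Peleg}.

\section{Discrimination of Periodic Attractors with Noisy Nodes}

\begin{table}[t]
\caption{List of notations}\label{tab}
\centering
\begin{tabular}{cl}
\hline
$V$, $n$ & Set of nodes and its size\\
$m$, $M$ & Numbers of attractors and of pairs of attractors (POAs)\\
$p(i)$, $P$ & Period of $Att_i$ and the largest period\\
$r$ & Required distance $2K+1$\\
$g_I$ & $\gcd(p(i_1),p(i_2))$ for the POA $I=(i_1,i_2)$\\
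$\omega$ & Largest number of distinct prime factors of a $g_I$ (at least $1$)\\
$A_{I,v}$ & Shifts under which the POA $I$ agrees on node $v$\\
$\Delta_{I,t}$ & Nodes on which the POA $I$ differs under shift $t$\\
$B_I(S)$ & Shifts under which the POA $I$ agrees on all of $S$\\
$x(S)$ & $\sum_{v\in S}x_v$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the notation. Let $Att_i(s,v)$ be the value of node $v$ in $Att_i$ at time $s$, extended periodically to all $s\in\Z$. For a POA $I=(i_1,i_2)$ and $S\subseteq V$, put
\begin{gather*}
A_{I,v}=\{t: Att_{i_1}(s,v)=Att_{i_2}(s+t,v)\text{ for all }s\},\\
\Delta_{I,t}=\{v:t\notin A_{I,v}\},\qquad B_I(S)=\bigcap_{v\in S}A_{I,v}.
\end{gather*}
The distance defined in \cite{Cheng21} is $Dist(Att_{i_1},Att_{i_2},S)=\min_t|S\cap\Delta_{I,t}|$. We call $S$ a \emph{discriminator} if this distance is at least $r=2K+1$ for every POA.

\begin{definition}[\MD\ \cite{Cheng21}]\ \\
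\textbf{Input:} Attractors $Att_1,\dots,Att_m$, each a $p(i)\times n$ binary matrix, and an integer $K\ge0$.\\
\textbf{Output:} A discriminator of minimum size. This size is denoted by $\OPT$.
\end{definition}

We assume that $V$ is a discriminator, which is easy to test. We also assume $M\ge3$; if $m=2$, we list the only POA three times. The index $I$ is dropped when the POA is fixed. A \emph{class} is a residue class modulo a divisor of $g$, viewed as a subset of $\Z_g$. There are at most $g^2$ classes, which is polynomial in the input size.

\begin{lemma}\label{lem:class}
Each $A_v$ is empty or a class, and so is each $B(S)$. There is $F\subseteq S$ with $B(F)=B(S)$ such that $|F|\le\omega$ if $B(S)\ne\emptyset$, and $|F|\le2$ otherwise.
\end{lemma}
\begin{proof}
If $A_v\neq\emptyset$, the two sequences of $v$ are shifts of each other. They have the same least period $d_v$, which divides $g$, and $A_v$ is a residue class modulo $d_v$. A nonempty intersection of classes is a class modulo the least common multiple of their moduli. So it suffices to keep, for each prime factor of $g$, one node whose modulus contains the highest power of that prime. The last claim follows, as in \cite{Cheng17}, from the Chinese remainder theorem: pairwise intersecting classes have a common element.
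\end{proof}

From now on shifts are elements of $\Z_g$, and $B(\emptyset)=\Z_g$. We say that $S$ \emph{covers} $T\subseteq\Z_g$ if $B(S)\cap T=\emptyset$, that is, if $S$ meets $\Delta_t$ for every $t\in T$.

\begin{example}
Let $v_1,v_2,v_3$ repeat the words $10$, $100$, $10$ in $Att_1$ and the words $10$, $100$, $01$ in $Att_2$. Then $g=6$, $A_{v_1}=\{0,2,4\}$, $A_{v_2}=\{0,3\}$ and $A_{v_3}=\{1,3,5\}$. Every single node gives distance $0$. The set $\{v_1,v_2\}$ covers $\Z_6\setminus\{0\}$ and still gives distance $0$, whereas $\{v_1,v_3\}$ covers $\Z_6$ and gives distance $1$.
\end{example}

\subsection{Covering Shifts by Random Nodes}

Fix a POA, weights $x_v\ge0$ and a rate $\lambda>0$. Give the nodes disjoint intervals of lengths $x_v$, and run a Poisson process of rate $\lambda$ on their union. Let $R_\lambda$ be the set of nodes whose interval receives a point. It contains each $v$ independently with probability $1-e^{-\lambda x_v}$. We need three bounds on
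\[
f_\lambda(T)=\Pr[R_\lambda\text{ does not cover }T].
\]
All three remain valid if $\omega$ is replaced by a larger integer.

\begin{lemma}\label{lem:net}
If $x(\Delta_t)\ge z$ for all $t\in T$ and $0<\lambda'\le\lambda$, then $f_\lambda(T)\le(\lambda/\lambda')^\omega e^{-(\lambda-\lambda')z}$.
\end{lemma}
\begin{proof}
For a class $C$, let $y(C)$ be the total weight of the nodes with $C\not\subseteq A_v$. Then
\[
\Pr[B(R_\lambda)=C]=e^{-\lambda y(C)}G_\lambda(C),
\]
where $G_\lambda(C)$ is the probability that the sampled nodes with $C\subseteq A_v$ have intersection exactly $C$. By Lemma~\ref{lem:class}, this event is witnessed by at most $\omega$ points. Keeping each point with probability $\lambda'/\lambda$ gives the process of rate $\lambda'$, so $G_{\lambda'}(C)\ge(\lambda'/\lambda)^\omega G_\lambda(C)$. If $C$ meets $T$, then $y(C)\ge z$, and hence
\[
\Pr[B(R_\lambda)=C]\le(\lambda/\lambda')^\omega e^{-(\lambda-\lambda')z}\Pr[B(R_{\lambda'})=C].
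\]
Summing over these $C$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:conflict}
If $T$ is a class and $x(\Delta_t)\ge z\ge 0$ for all $t\in T$, then
\[
f_\lambda(T)\le\exp\left(-\frac{(\lambda z)^2}{64(\omega+\lambda z)}\right).
\]
\end{lemma}
\begin{proof}
A class modulo $d$ can be identified with $\Z_{g/d}$, and each $A_v\cap T$ then becomes a class or the empty set. So we may assume $T=\Z_g$. Each point of the interval of $v$ inherits the set $A_v$. First delete the intervals with $A_v=\emptyset$, and let $z_0$ be their total length. Then process the prime factors $q$ of $g$ one at a time.

Let $q^a$ be the largest power of $q$ dividing $g$. The residue classes modulo $1,q,\dots,q^a$ form a rooted tree under inclusion. Place each remaining point at the smallest vertex that contains its class. Walk from the root to a leaf, always entering a child whose subtree carries the most length. Let $z_q$ be the total length in the subtrees hanging off this path.

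There are two regions of length $z_q/3$ each such that every class of the first is disjoint from every class of the second. Indeed, if one hanging subtree carries at least $z_q/3$, take the regions from it and from the subtree of its sibling on the path. Otherwise the hanging subtrees can be split into two groups carrying at least $z_q/3$ each. Delete the two regions and everything off the path. This removes length at most $4z_q/3$.

By the Chinese remainder theorem, some shift $t$ lies in all the chosen leaves. It lies in the class of every undeleted point, so $z\le x(\Delta_t)\le z_0+\frac43\sum_qz_q$. Put $u_0=\lambda z_0$ and $u_q=\lambda z_q/3$. These are at most $\omega+1$ numbers, and their sum $U$ is at least $\lambda z/4$.

If $B(R_\lambda)\neq\emptyset$, then no interval with $A_v=\emptyset$ is hit, and for no $q$ are both regions hit. All these regions are disjoint, so
\[
f_\lambda(T)\le e^{-u_0}\prod_q\bigl(1-(1-e^{-u_q})^2\bigr)\le\prod_i(1+u_i)e^{-u_i}\le\exp\Bigl(-\sum_i\frac{u_i^2}{2(1+u_i)}\Bigr),
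\]
where $i$ ranges over $0$ and the primes. By the Cauchy--Schwarz inequality, the last sum is at least $U^2/(2(\omega+1+U))\ge(\lambda z)^2/(64(\omega+\lambda z))$.
\end{proof}

The third bound is the key inequality. Its hypothesis is stronger than a bound on $x(\Delta_t)$, but it applies to an arbitrary $T$ at rates below $\omega$. For $g=\prod_qq^{a_q}$, define
\[
W(g)=\sum_{q\mid g}\min\{a_q(\ln2)^2,\ \pi^2/6\}.
\]

\begin{lemma}\label{lem:key}
Suppose that there is a random set $O$ that always covers $T$ and satisfies $\Pr[v\in O]\le x_v$ for all $v$. If $0<\varepsilon\le1/4$ and $\lambda\le\omega$, then
\[
f_\lambda(T)\le\exp\left(-\frac{\varepsilon^2\lambda^2}{128\,\omega}\exp\left(-\frac{W(g)}{(1-2\varepsilon)\lambda}\right)\right).
\]
\end{lemma}
The proof is deferred to Appendix~\ref{app}.

\subsection{Approximation Algorithm for \MD}

The algorithm tries positive integers $\tau$, a guess for $\OPT$, and $\lambda$, a sampling rate. Write $\Lambda=\lambda+1$. For a vector $x$, let
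\[
H=\{v:x_v\ge1/\Lambda\},\qquad T_{I,j}=\{t:|H\cap\Delta_{I,t}|\le r-j\}\quad(1\le j\le r).
\]
Thus $T_{I,j}$ consists of the shifts that still need at least $j$ nodes once $H$ is selected. We call $x$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $x\in[0,1]^V$ and $x(V)\le\tau$;
\item[(A2)] $x(\Delta_{I,t})\ge r$ for all $I$ and $t$;
\item[(A3)] for each $I$, the vector $x$ dominates a convex combination of indicator vectors of subsets of $V\setminus H$ that cover $T_{I,1}$.
\end{itemize}

\begin{proposition}\label{prop:lp}
In polynomial time one can find an admissible vector or conclude that $\tau<\OPT$.
\end{proposition}
\begin{proof}
We use two facts about rational polyhedra defined by inequalities of known polynomial encoding length \cite[Chapter 6]{GLS}. Linear optimization and separation are polynomial-time equivalent. Moreover, a separation oracle suffices to find a point, or to establish emptiness, in polynomial time.

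Let $\mathcal P$ be the convex hull of the indicator vectors of discriminators of size at most $\tau$. Conditions (A1) and (A2) are polynomially many inequalities, all valid for $\mathcal P$. Given $x$, compute $H$. With this $H$ held fixed, let $\mathcal D_I$ be the polyhedron of vectors satisfying (A3) for $I$. If $S$ is a discriminator, then $S\setminus H$ covers $T_{I,1}$. Hence $\mathcal D_I$ is nonempty and contains $\mathcal P$.

A linear cost with a negative coefficient is unbounded below on $\mathcal D_I$. For nonnegative costs, minimization over $\mathcal D_I$ is a shortest path problem. The vertices are the classes and $\emptyset$. Each $v\notin H$ gives an arc from $C$ to $C\cap A_v$ whenever these differ, with the cost of $v$. We seek a path from $\Z_g$ to a set disjoint from $T_{I,1}$; no path uses a node twice. So we can separate over $\mathcal D_I$.

Consequently, we can either verify that $x$ is admissible or separate $x$ from $\mathcal P$. In particular, every point of $\mathcal P$ is admissible. Run the search for a point of $\mathcal P$ with this oracle, and stop early if an admissible vector is queried.
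\end{proof}

For $H\subseteq S\subseteq V$, let $S^\circ$ be obtained from $S\setminus H$ by deleting each node independently with probability $1/\Lambda$. The rounding in Algorithm~\ref{alg} is guided by
\[
\Psi(S)=\frac{|S|}{(\lambda+2)\tau}+\sum_I\sum_{j=1}^r\Lambda^{j-1}\Pr[S^\circ\text{ does not cover }T_{I,j}].
\]

\begin{algorithm}[ht]
\caption{Approximation algorithm for \MD}\label{alg}
\textbf{Input:} set of attractors, integer $K$\\
\textbf{Output:} discriminator $\hat V$
\begin{algorithmic}[1]
\State Compute all sets $A_{I,v}$; $\hat V\gets V$
\For{all $\tau,\lambda\in\{1,\dots,n\}$}
\If{Proposition~\ref{prop:lp} yields an admissible $x$}
\State Let $S$ contain each $v$ independently with probability $\min\{1,\Lambda x_v\}$
\For{$v\in V\setminus H$}
\State Fix whether $v\in S$ so that the conditional expectation of $\Psi(S)$ does not increase
\EndFor
\If{$S$ is a discriminator and $|S|<|\hat V|$} $\hat V\gets S$
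\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

For an admissible $x$, let $x'$ agree with $x$ outside $H$ and vanish on $H$. Below, $f_\lambda$ refers to the weights $x'$. By (A1) and (A2),
\begin{equation}\label{eq:res}
x'(\Delta_{I,t})\ge j\qquad\text{for all }t\in T_{I,j}.
\end{equation}
By (A3), the random cover required in Lemma~\ref{lem:key} exists for $x'$ and $T_{I,1}$.

\begin{proposition}\label{prop:round}
Algorithm~\ref{alg} is deterministic and runs in polynomial time. Let $\lambda$ be a positive integer such that, for $\tau=\OPT$, every admissible vector satisfies
\begin{equation}\label{eq:goal}
\sum_{j=1}^r\Lambda^{j-1}f_\lambda(T_{I,j})<\frac1{M(\lambda+2)}\qquad\text{for all }I.
\end{equation}
Then $|\hat V|\le(\lambda+2)\OPT$.
\end{proposition}
\begin{proof}
Given the decisions made so far, the nodes belong to $S^\circ$ independently, each with probability $0$, $\lambda/\Lambda$ or $\lambda x_v$. The set $B_I(S^\circ)$ takes at most $g_I^2+1$ values, and its distribution can be computed exactly by adding one node at a time. So the conditional expectations are computable in polynomial time.

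If $\lambda>n$, the claimed bound is trivial. Otherwise consider the iteration with this $\lambda$ and $\tau=\OPT$. Initially $\E|S|\le\Lambda\tau$, and each $v\notin H$ lies in $S^\circ$ with probability $\lambda x_v\ge1-e^{-\lambda x_v}$. Since supersets of covers are covers, \eqref{eq:goal} gives $\E\Psi(S)<1$. The final set therefore has $\Psi(S)<1$, and so $|S|<(\lambda+2)\tau$.

Suppose that $|S\cap\Delta_{I,t}|<r$ for some $I$ and $t$, and put $j=r-|H\cap\Delta_{I,t}|$. Then $t\in T_{I,j}$, and $S\setminus H$ has at most $j-1$ nodes in $\Delta_{I,t}$. With probability at least $\Lambda^{-(j-1)}$ all of them are deleted, and then $S^\circ$ does not cover $T_{I,j}$. This gives $\Psi(S)\ge1$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
On every feasible instance, Algorithm~\ref{alg} returns in polynomial time a discriminator whose ratio $\rho=|\hat V|/\OPT$ satisfies the following bounds, uniformly in $n$ and $K$.
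\begin{itemize}
\item[(a)] $\rho\le\ln M+O\bigl(\omega\ln(2+\frac{\ln M}{\omega})\bigr)$. In particular, $\rho\le(1+o(1))\ln M$ if $P=m^{O(1)}$.
\item[(b)] $\displaystyle\rho\le\Bigl(\frac{\pi^2}6+o(1)\Bigr)\frac{\omega}{\ln(\omega/\ln M)}$ as $\omega/\ln M\to\infty$.
\item[(c)] $\displaystyle\rho\le\bigl((\ln2)^2+o(1)\bigr)\frac{\ell}{\ln(\ell/\ln M)}$ as $\ell/\ln M\to\infty$, where $\displaystyle\ell=\frac{\ln P}{\ln\ln P}$.
\end{itemize}
\end{theorem}
\begin{proof}
We start with an estimate for large $P$. Put $y=\ln P/(\ln\ln P)^2$. There are $o(\ell)$ primes up to $y$. An integer $g\le P$ has at most $\ln P/\ln y=(1+o(1))\ell$ larger prime factors, counted with multiplicity. Hence
\begin{equation}\label{eq:primes}
\omega\le(1+o(1))\ell,\qquad W(g_I)\le((\ln2)^2+o(1))\ell .
\end{equation}

(a) Let $\lambda\ge2\omega$ be the least integer with $\lambda>\ln(4M)+\omega+2\omega\ln(\lambda/\omega)$. Dividing this inequality by $\omega$ shows that $\lambda\le\ln M+O(\omega\ln(2+\frac{\ln M}\omega))$. We have $(\lambda/\omega)^\omega\ge(\lambda/\omega)2^{\omega-1}\ge\lambda$. Therefore
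\[
\theta:=(\lambda/\omega)^\omega e^{-(\lambda-\omega)}<\frac1{4M\lambda},\qquad \Lambda e^{-(\lambda-\omega)}\le2\theta\le\frac12 .
\]
By \eqref{eq:res} and Lemma~\ref{lem:net} with $\lambda'=\omega$, the left side of \eqref{eq:goal} is at most
\[
\theta\sum_{j\ge1}\bigl(\Lambda e^{-(\lambda-\omega)}\bigr)^{j-1}\le2\theta<\frac1{M(\lambda+2)} .
\]
Now apply Proposition~\ref{prop:round}. If $P=m^{O(1)}$, then $\omega=o(\ln M)$ by \eqref{eq:primes}, which gives the second claim.

(b), (c) For (b), put $W=\pi^2\omega/6$. For (c), replace $\omega$ by an integer upper bound of the form $(1+o(1))\ell$, and let $W=((\ln2)^2+o(1))\ell$ be the bound in \eqref{eq:primes}. In both cases $W(g_I)\le W$ for all $I$, $W=\Theta(\omega)$, and $\sigma:=\ln(\omega/\ln M)$ tends to infinity. Also $\sigma\le\ln\omega$. Fix $0<\varepsilon\le1/4$ and take
\[
\lambda=\left\lceil\frac{W}{(1-2\varepsilon)(1-\varepsilon)\sigma}\right\rceil,\qquad J=\lceil8\omega/\lambda\rceil=O(\ln\omega).
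\]
Then $\lambda=\Theta(\omega/\sigma)$, so eventually $\lambda\le\omega$ and $\Lambda\le e^{\lambda/8}$.

For $j>J$, use \eqref{eq:res} and Lemma~\ref{lem:net} with $\lambda'=\lambda/2$. The $j$-th term of \eqref{eq:goal} is at most $\Lambda^{j}2^\omega e^{-\lambda j/2}\le e^{-\lambda j/4}$. These terms sum to at most $2e^{-2\omega}$.

For $j\le J$, the inclusion $T_{I,j}\subseteq T_{I,1}$ and Lemma~\ref{lem:key} give $f_\lambda(T_{I,j})\le e^{-L}$, where
\[
L=c_\varepsilon\,\omega\,\sigma^{-2}e^{-(1-\varepsilon)\sigma}
\]
and $c_\varepsilon>0$ depends only on $\varepsilon$. These terms sum to at most $\Lambda^Je^{-L}=\exp(O(\ln^2\omega)-L)$. Now $L/\ln M=c_\varepsilon e^{\varepsilon\sigma}/\sigma^2\to\infty$. Moreover $L\ge c_\varepsilon\omega^\varepsilon/\ln^2\omega$, so $L/\ln^2\omega\to\infty$.

Both sums are therefore $o(1/(M(\lambda+2)))$, and \eqref{eq:goal} holds. As $\varepsilon$ was arbitrary, Proposition~\ref{prop:round} gives $\rho\le(1+o(1))W/\sigma$.
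\end{proof}

\subsection{Hardness of Approximation for \MD}

We now show that the constants in Theorem~\ref{thm:main}(b) and (c) cannot be lowered. The reduction is stated for a general gadget, so that it can be used again in Section~\ref{sec:fixed}. We write $[k]=\{1,\dots,k\}$.

\begin{definition}
A \emph{gadget} with integer parameters $g,K,k,Q,\lambda$ and real parameter $\mu$ consists of a set $T\subseteq\Z_g$, a list of \emph{auxiliary sets}, each empty or a class, and classes $C(i,c)$ for $i\in[k]$ and $c\in[Q]$. They must satisfy the following conditions.
\begin{itemize}
\item[(G1)] Each $t\in T$ lies outside exactly $2K$ auxiliary sets. Each $t\notin T$ lies outside at least $2K+1$.
\item[(G2)] For each $c$, the set $\bigcap_iC(i,c)$ is disjoint from $T$.
\item[(G3)] Let $n_1\ge\dots\ge n_k\ge0$ be integers with sum at most $k\lambda+1$. For each $i$, draw $n_i$ elements of $[Q]$, all draws being uniform and independent. With probability at least $e^{-\mu}$, some $t\in T$ lies in $C(i,c)$ for every $i$ and every $c$ drawn for $i$.
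\end{itemize}
\end{definition}

\begin{proposition}\label{prop:red}
Fix $\alpha,\eta\in(0,1)$. Suppose that for every large integer $w$ a gadget can be constructed in time $2^{w^{O(1)}}$ with $2\le k=O(\ln w)$ and $\mu=w^\alpha/3$. Suppose also that $\ln g$, $K$, $Q$, $\lambda$ and the number of auxiliary sets are at most $w^{O(1)}$. Then, unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm has, for all large $w$, ratio $(1-\eta)\lambda$ on the instances with this $K$, all periods equal to $g$, and $\ln M\le\frac34w^\alpha$.
\end{proposition}
\begin{proof}
We use Label Cover in the following standard form \cite{ALMSS,Raz,Feige}. Given $0<\delta<1/2$ and a 3SAT formula of size $N$, one can construct in time $N^{O(\log(1/\delta))}$ a biregular bipartite graph with sides $X,Y$, where $|X|\ge N$, label sets $\Sigma_X,\Sigma_Y$ of size $\delta^{-O(1)}$, and a map $\psi_{uy}:\Sigma_X\to\Sigma_Y$ for every edge $uy$. A labeling satisfies $uy$ if $\psi_{uy}$ sends the label of $u$ to that of $y$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\delta$ of the edges.

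Take $w=\lceil(\ln N)^{2/\alpha}\rceil$, $\Gamma=k\lambda+1$ and $\delta=1/(2k^2\Gamma^3)$. A \emph{star} is a tuple $(y;u_1,\dots,u_k)$ in which the $u_i$ are neighbors of $y\in Y$, with repetitions allowed. The number of stars is $\exp(O(\ln N\ln^2w))=\exp(o(w^\alpha))$.

\emph{Hash functions.} Consider the tuples $(D_1,\dots,D_k)$ of disjoint subsets of $\Sigma_Y$ whose sizes are nonincreasing and sum to at most $\Gamma$. There are at most $(k+1)^{|\Sigma_Y|}$ of them. Call $h:\Sigma_Y\to[Q]$ \emph{good} for a tuple if $\bigcap_i\bigcap_{c\in h(D_i)}C(i,c)$ meets $T$. By (G3), at least a fraction $e^{-\mu}$ of all functions is good for each tuple. Repeatedly choose a function that is good for the most remaining tuples. In time $2^{w^{O(1)}}$, this gives a family $\mathcal H$ of at most $e^\mu|\Sigma_Y|\ln(k+1)+1$ functions that contains a good function for every tuple.

\emph{The instance.} For each star and each $h\in\mathcal H$, create $\lambda|X|+1$ \emph{couples}. A couple consists of two new attractors of period $g$. In a couple we can give a node any class $a+d\Z_g$: the node equals $1$ exactly at the times $0\bmod d$ in the first attractor, and exactly at the times $a\bmod d$ in the second. We can give it the empty set by using the constants $0$ and $1$. There are four kinds of nodes.
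\begin{itemize}
\item A \emph{label node} $(u,\xi)$ for each $u\in X$ and $\xi\in\Sigma_X$. In a couple for $(y;u_1,\dots,u_k)$ and $h$, its set is $\bigcap_{i:u_i=u}C(i,h(\psi_{uy}(\xi)))$. This is $\Z_g$ if $u$ does not occur in the star.
\item An \emph{auxiliary node} for each auxiliary set. It has that set in every couple.
\item \emph{Index nodes}, constant in time and equal within a couple. They hold $r$ copies of the binary number of the couple.
\item A \emph{private node} for each state of each attractor. It equals $1$ in that state and $0$ in all other states of all attractors.
\end{itemize}
The private nodes make all states distinct, so the cycles are attractors of a BN. A private node has the empty set in its own couple. Hence the auxiliary, index and private nodes form a discriminator, and the instance is feasible. We have $m\le\exp(w^\alpha/3+o(w^\alpha))$, so $\ln M\le\frac34w^\alpha$ for large $N$. The construction takes quasi-polynomial time. The auxiliary and index nodes number $w^{O(1)}=o(|X|)$.

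\emph{Satisfiable formulas.} Select the label nodes of a labeling that satisfies every edge, together with all auxiliary and index nodes. The index nodes discriminate attractors from different couples. Within a couple, all $k$ labels project to the label of $y$, so the selected label nodes cover $T$ by (G2). By (G1) the distance is at least $2K+1$. Thus $\OPT\le(1+o(1))|X|$.

\emph{Unsatisfiable formulas.} Let $|S|\le\lambda|X|$, and define the lists $S_u=\{\xi:(u,\xi)\in S\}$. In a uniform star each $u_i$ is uniform in $X$. By Markov's inequality, $\sum_i|S_{u_i}|\le\Gamma$ with probability at least $1/\Gamma$. We claim that in one of these stars the sets $D_i=\psi_{u_iy}(S_{u_i})$ are pairwise disjoint.

Suppose not. Then, with probability at least $1/(k^2\Gamma)$, two independent neighbors of a uniform $y$ have lists of size at most $\Gamma$ whose projections intersect. Label each $u$ by a random member of $S_u$. Independently, label each $y$ by the projection of a random member of the list of a random neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $1/(k^2\Gamma^3)>\delta$, a contradiction.

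Reorder the star given by the claim so that the sizes $|D_i|$ are nonincreasing, and take a good $h\in\mathcal H$. One of the $\lambda|X|+1$ couples for this star and $h$ has none of its private nodes in $S$. In that couple some $t\in T$ lies in the sets of all selected label nodes. Under this shift only auxiliary nodes of $S$ can differ, and at most $2K$ of them do. So $S$ is not a discriminator, and $\OPT>\lambda|X|$.

An algorithm with ratio $(1-\eta)\lambda$ would distinguish the two cases in quasi-polynomial time.
\end{proof}

In the next proof and in the appendix we use $\varphi(u)=-\ln(1-e^{-u})$ for $u>0$. This function is positive, decreasing and convex, and
\begin{equation}\label{eq:phi}
\int_0^\infty\varphi(u)\,du=\frac{\pi^2}6,\qquad \max_{u>0}u\varphi(u)=(\ln 2)\,\varphi(\ln 2)=(\ln2)^2 .
\end{equation}
The integral follows from $\varphi(u)=\sum_{j\ge1}e^{-ju}/j$. The maximum is that of $\ln s\,\ln(1-s)$ at $s=1/2$, familiar from the analysis of Bloom filters \cite{Bloom}. We also use Harris's inequality \cite{Harris}: two decreasing functions of independent variables have nonnegative covariance, and so do two increasing ones.

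\begin{theorem}\label{thm:hard}
Fix $\alpha,\eta\in(0,1)$, let $K$ be part of the input, and assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. No polynomial-time algorithm for \MD\ has either of the following ratios:
\begin{itemize}
\item[(a)] $\displaystyle(1-\eta)\frac{\pi^2/6}{1-\alpha}\,\frac{\omega}{\ln\omega}$ on all instances with $\omega$ large and $\ln M\le\omega^\alpha$;
\item[(b)] $\displaystyle(1-\eta)\frac{(\ln2)^2}{1-\alpha}\,\frac{\ln P}{(\ln\ln P)^2}$ on all instances with $P$ large and $\ln M\le(\ln P)^\alpha$.
\end{itemize}
Algorithm~\ref{alg} attains both ratios with $1+o(1)$ in place of $1-\eta$.
\end{theorem}
\begin{proof}
The last sentence follows from Theorem~\ref{thm:main}(b) and (c). For the lower bounds, fix an integer $s\ge1$ and reals $\theta>0$ and $0<\varepsilon<1$. Put $\Phi=\sum_{j=1}^s\varphi(j\theta)$. For large $w$, let $k$ be the least multiple of $s$ with $(k/s-1)\Phi\ge(1-\alpha)\ln w$. Set $b=\lfloor w/k\rfloor$, $Q=bs$ and
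\begin{equation}\label{eq:gap}
\lambda=\left\lfloor\frac{\theta Q}{1+4\varepsilon}\right\rfloor=\frac{\theta\Phi+o(1)}{(1+4\varepsilon)(1-\alpha)}\,\frac{w}{\ln w}.
\end{equation}

\emph{The gadget.} Index the first $bk$ primes as $q_{\beta,i}$, with $\beta\in[b]$ and $i\in[k]$. Put $g_\beta=\prod_iq_{\beta,i}^{\,s}$ and $g=\prod_\beta g_\beta$. Identify $[Q]$ with $[b]\times[s]$, and let $j(i,a)\in[s]$ be congruent to $i+a$ modulo $s$. Define
\[
C(i,(\beta,a))=\{t: q_{\beta,i}^{\,s+1-j(i,a)}\mid t\},\qquad d_{\beta,a}=\prod_iq_{\beta,i}^{\,s+1-j(i,a)}.
\]
Let $\mathcal F_\beta$ be the set of divisors of $g_\beta$ that are not multiples of any $d_{\beta,a}$. It contains $1$ but not $g_\beta$. Let
\[
T=\{t:(t\bmod g_\beta)\in\mathcal F_\beta\text{ for all }\beta\}.
\]
The auxiliary sets are two copies of the class $d\bmod g_\beta$, for each $\beta$ and each $d\in\mathcal F_\beta$. There are at most $2b(s+1)^k=w^{O(1)}$ of them, and (G1) holds with $K=\sum_\beta(|\mathcal F_\beta|-1)$. If $t\in\bigcap_iC(i,(\beta,a))$, then $d_{\beta,a}$ divides $t\bmod g_\beta$, so $t\notin T$. This is (G2).

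\emph{Verification of (G3).} Call $(\beta,a)$ \emph{complete} if, for every $i$, some $(\beta,a')$ with $j(i,a')\le j(i,a)$ is drawn for $i$. Let $t_\beta$ be the least common multiple of the moduli of the drawn classes with first index $\beta$. If no pair is complete, then $t_\beta\in\mathcal F_\beta$ for all $\beta$. The shift $t$ with $t\equiv t_\beta\pmod{g_\beta}$ for all $\beta$ is then as required. It remains to show that, with probability at least $e^{-w^\alpha/3}$, no pair is complete.

First replace each $n_i$ by an independent Poisson number of draws, with mean $\nu_i=(1+\varepsilon)n_i+\varepsilon\lambda$. The $\nu_i$ are nonincreasing, and their sum is at most $(1+3\varepsilon)k\lambda$ for large $w$. The numbers of times that the various $c$ are drawn for the various $i$ are now independent. Hence
\[
\Pr[(\beta,a)\text{ is complete}]=\exp\Bigl(-\sum_i\varphi\bigl(j(i,a)\nu_i/Q\bigr)\Bigr).
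\]
Fix $j\in[s]$. There are $k/s-1$ indices $i>s$ with $j(i,a)=j$. For each of them, $\nu_i$ is at most the average of $\nu_{i-s+1},\dots,\nu_i$, and these windows are disjoint. So the average of $\nu_i$ over these indices is at most
\[
(1+3\varepsilon)\lambda\frac{k}{k-s}\le(1+4\varepsilon)\lambda\le\theta Q.
\]
Since $\varphi$ is convex and decreasing, they contribute at least $(k/s-1)\varphi(j\theta)$ to the sum. Summing over $j$, we see that each pair is complete with probability at most $w^{\alpha-1}$. By Harris's inequality, no pair is complete with probability at least $(1-w^{\alpha-1})^Q=\exp(-O(w^\alpha/\ln w))$.

The $i$-th Poisson number is below $n_i$ with probability at most $\exp(-(\nu_i-n_i)^2/(2\nu_i))\le e^{-\varepsilon^2\lambda/4}$. Discarding draws cannot make a pair complete. So in the original experiment the probability is at least
\[
\exp(-O(w^\alpha/\ln w))-ke^{-\varepsilon^2\lambda/4}\ge e^{-w^\alpha/3}
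\]
for large $w$, because $\lambda=\Theta(w/\ln w)$. This proves (G3).

\emph{The two ratios.} Apply Proposition~\ref{prop:red} with $\eta/2$ in place of $\eta$. Its instances have $\omega=bk=(1-o(1))w$ and $P=g$, so $\ln M\le\omega^\alpha\le(\ln P)^\alpha$. As $\theta\to0$ and $s\theta\to\infty$, the Riemann sum $\theta\Phi$ tends to $\pi^2/6$. With $\varepsilon$ small, \eqref{eq:gap} gives (a). For (b), take $s=1$ and $\theta=\ln2$, so that $\theta\Phi=(\ln2)^2$. The prime number theorem gives $\ln P=(1+o(1))w\ln w$, and hence $w/\ln w=(1+o(1))\ln P/(\ln\ln P)^2$.
\end{proof}

\section{Discrimination with a Fixed Number of Noisy Nodes}\label{sec:fixed}

In the instances of Theorem~\ref{thm:hard}, $K$ grows with $\omega$. This allows the set of shifts left after selecting the auxiliary nodes to be complicated. For small $K$ that set is a union of few classes, and the same algorithm has a better ratio.

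\subsection{Approximation Ratio for Small $K$}

\begin{lemma}\label{lem:few}
For every POA, every $H\subseteq V$ and every integer $j\ge0$, the set $T(H,j)=\{t:|H\cap\Delta_t|\le j\}$ is a union of at most $(\omega+1)^j$ classes.
\end{lemma}
\begin{proof}
For $j=0$ the set is $B(H)$. Let $j\ge1$. By Lemma~\ref{lem:class}, there is $F\subseteq H$ with $B(F)=B(H)$ and $|F|\le\omega+1$. If $F=\emptyset$, then $T(H,j)=\Z_g$. Otherwise $T(H,j)=\bigcup_{v\in F}T(H\setminus\{v\},j-1)$, because each shift either lies in $B(H)$ or lies outside $A_v$ for some $v\in F$. The lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $L=\ln M+(K+1)\ln(2\omega)$. On every feasible instance, Algorithm~\ref{alg} has ratio $O(\ln M+\sqrt{\omega L})$. For fixed $K$ and fixed $\alpha\in(0,1)$, the ratio is thus $O(\omega^{(1+\alpha)/2})$ when $\ln M\le\omega^\alpha$.
\end{theorem}
\begin{proof}
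If $L>\omega$, the bound $O(\ln M+\omega)$ from Theorem~\ref{thm:main}(a) suffices. Otherwise take $\lambda=\lceil c\sqrt{\omega L}\rceil\le(c+1)\omega$ for a large constant $c$. By Lemma~\ref{lem:few}, the set $T_{I,1}$ is a union of at most $(\omega+1)^{2K}$ classes. By \eqref{eq:res}, Lemma~\ref{lem:conflict} applies to each of them with $z=1$. Since $T_{I,j}\subseteq T_{I,1}$, the left side of \eqref{eq:goal} is at most
\[
\Lambda^{2K+1}(\omega+1)^{2K}\exp\left(-\frac{c^2L}{64(c+2)}\right).
\]
The logarithm of $M(\lambda+2)\Lambda^{2K+1}(\omega+1)^{2K}$ is $O(L\ln c)$. So \eqref{eq:goal} holds for a sufficiently large absolute constant $c$, and Proposition~\ref{prop:round} applies.
\end{proof}

\subsection{Hardness of Approximation for Fixed $K$}

\begin{theorem}\label{thm:fixedhard}
Fix $K\ge0$ and $\alpha\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. No polynomial-time algorithm for \MD\ with this $K$ has ratio $\frac14\omega^{(1+\alpha)/2}$ on all instances with $\omega$ large and $\ln M\le\omega^\alpha$. Consequently, for no constant $c$ is the ratio $O((\ln M)^c)$ achievable in polynomial time for arbitrary periods.
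\end{theorem}
\begin{proof}
Let $g$ be the product of the first $w$ primes $q_1,\dots,q_w$. Take $T=\Z_g$, $k=2$, $Q=w$ and $\lambda=\lfloor w^{(1+\alpha)/2}/3\rfloor$. The auxiliary sets are $2K$ empty sets. For $a\in[Q]$, let $C(1,a)$ be the class $0\bmod q_a$ and $C(2,a)$ the class $1\bmod q_a$. Conditions (G1) and (G2) are immediate.

By the Chinese remainder theorem, the event in (G3) occurs if no element is drawn for both $i=1$ and $i=2$. Since $n_2\le\lambda\le w/2$ and $n_1n_2\le(\lambda+1)^2$, this has probability at least
\[
(1-n_2/w)^{n_1}\ge e^{-2n_1n_2/w}\ge e^{-w^\alpha/3}
\]
for large $w$. Here $\omega=w$, so Proposition~\ref{prop:red} with $\eta=1/5$ gives the first claim. For the second, choose $\alpha$ with $c\alpha<1/2$.
\end{proof}

\appendix
\section{Proof of the Key Inequality (Lemma~\ref{lem:key})}\label{app}

If the sample often fails to cover $T$, then conditioning on failure changes it only slightly. On the other hand, the sample has a reasonable chance of implying all congruences of a typical cover $O$, and this cannot happen when it fails. The proof compares these two effects.

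We may assume $T\ne\emptyset$, so that $f_\lambda(T)>0$. Put $L=-\ln f_\lambda(T)$. If $L\ge\varepsilon^2\lambda^2/(128\omega)$ we are done, so assume the opposite. Then $\gamma:=L/\varepsilon\le\lambda/4$.

\emph{Step 1: almost all weight agrees with one shift.} Suppose that $x(\Delta_t)\ge\varepsilon$ for all $t\in\Z_g$. Then Lemma~\ref{lem:conflict} and $\lambda\le\omega$ give $f_\lambda(T)\le f_\lambda(\Z_g)\le\exp(-\varepsilon^2\lambda^2/(128\omega))$, contrary to our assumption. So we can fix $t_0$ with $x(\Delta_{t_0})<\varepsilon$.

\emph{Step 2: removing the nodes that failure tends to avoid.} We make an extremal choice of the kind used to pass to a spread family \cite{ALWZ}. For $Z\subseteq V$, let $F(Z)$ be the probability that $R_\lambda\setminus Z$ does not cover $T$. Choose $Z$ to maximize $F(Z)e^{-\gamma x(Z)}$. Comparison with $Z=\emptyset$ gives $e^{-\gamma x(Z)}\ge e^{-L}$. Since $R_\lambda$ contains a cover with positive probability, $L>0$, and hence $x(Z)\le\varepsilon$.

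Let $R=R_\lambda\setminus Z$, and let $\mathcal E$ be the event that $R$ does not cover $T$. For every $Y\subseteq V\setminus Z$, maximality gives
\begin{equation}\label{eq:pin}
\Pr[R\cap Y=\emptyset\mid\mathcal E]=e^{-\lambda x(Y)}\frac{F(Z\cup Y)}{F(Z)}\le e^{-(\lambda-\gamma)x(Y)}.
\end{equation}
Put $U=V\setminus(Z\cup\Delta_{t_0})$. The random cover $O$ lies in $U$ with probability at least $1-2\varepsilon$. From now on we condition $O$ on this event, so that
\begin{equation}\label{eq:marg}
\Pr[O\cap Y\ne\emptyset]\le\frac{x(Y)}{1-2\varepsilon}\qquad\text{for all }Y\subseteq U.
\end{equation}

\emph{Step 3: an inequality for one cover.} Each $v\in U$ has $A_v=t_0+d_v\Z_g$. For a prime power $q^b$ dividing $g$, with $b\ge1$, put $Y_{q,b}=\{v\in U:q^b\mid d_v\}$. Fix a possible value of $O$, and let $d$ be the least common multiple of the $d_v$ with $v\in O$. For each prime $q\mid d$, let $Y_q=Y_{q,b}$, where $q^b$ is the largest power of $q$ dividing $d$. Put $y_q=x(Y_q)$. Since $O$ meets $Y_q$, we have $y_q>0$.

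Let $D$ be the number of primes $q\mid d$ with $R\cap Y_q=\emptyset$. If $D=0$, then $B(R)\subseteq t_0+d\Z_g=B(O)$, so $R$ covers $T$. Thus $D\ge1$ on $\mathcal E$. Both $\max\{D-1,0\}$ and the indicator of $\mathcal E$ are decreasing functions of $R$. By Harris's inequality,
\[
\E[D\mid\mathcal E]-1\ \ge\ \E\max\{D-1,0\}\ =\ \E D-1+\Pr[D=0].
\]
Together with \eqref{eq:pin}, this yields
\[
\Pr[D=0]\le\sum_{q\mid d}\bigl(e^{-(\lambda-\gamma)y_q}-e^{-\lambda y_q}\bigr)
\le\sum_{q\mid d}\gamma y_qe^{-3\lambda y_q/4}\le\frac{2\gamma}\lambda\sum_{q\mid d}e^{-\lambda y_q/2}.
\]
A second use of Harris's inequality gives $\Pr[D=0]\ge\prod_{q\mid d}(1-e^{-\lambda y_q})$. Therefore
\begin{equation}\label{eq:one}
\exp\Bigl(-\sum_{q\mid d}\varphi(\lambda y_q)\Bigr)\le\frac{2\gamma}\lambda\sum_{q\mid d}e^{-\lambda y_q/2}.
\end{equation}

\emph{Step 4: averaging over covers.} Now regard $y_q$ as a function of the random set $O$. For a prime $q\mid g$ that does not divide $d$, put $y_q=\infty$, so that it contributes $0$ to both sums in \eqref{eq:one}. For fixed $q$ the sets $Y_{q,b}$ are nested. If $y_q\le u$, then $O$ meets the largest of them that has weight at most $u$. By \eqref{eq:marg}, $\Pr[y_q\le u]\le u/(1-2\varepsilon)$ for all $u>0$. Integrating over level sets, we obtain
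\begin{equation}\label{eq:layer}
\E\,h(y_q)\le\frac1{1-2\varepsilon}\int_0^\infty h(u)\,du
\end{equation}
for every continuous decreasing $h\ge0$ on $(0,\infty)$ with $h(\infty)=0$.

By \eqref{eq:phi} and \eqref{eq:layer}, $\E\varphi(\lambda y_q)\le(\pi^2/6)/((1-2\varepsilon)\lambda)$. Alternatively, we can sum over the at most $a_q$ sets $Y_{q,b}$ of positive weight. By \eqref{eq:marg} and \eqref{eq:phi},
\[
\E\varphi(\lambda y_q)\le\sum_b\frac{x(Y_{q,b})\,\varphi(\lambda x(Y_{q,b}))}{1-2\varepsilon}\le\frac{a_q(\ln2)^2}{(1-2\varepsilon)\lambda}.
\]
Hence $\E\sum_q\varphi(\lambda y_q)\le W(g)/((1-2\varepsilon)\lambda)$. Also, \eqref{eq:layer} gives $\E e^{-\lambda y_q/2}\le4/\lambda$. Take expectations in \eqref{eq:one} and apply Jensen's inequality to the left side:
\[
\exp\left(-\frac{W(g)}{(1-2\varepsilon)\lambda}\right)\le\frac{8\gamma\omega}{\lambda^2}=\frac{8\omega L}{\varepsilon\lambda^2}.
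\]
Since $\varepsilon/8\ge\varepsilon^2/128$, this is at least as strong as the required lower bound on $L$. \qed

\end{document}
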